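# Learning from Privately Delayed Feedback in Games via Multi-Scale Pacing

Claude

*Autonomous unpublished manuscript*

## Abstract

This study asks how much regret a player must incur when every player in a game has its own feedback delays. With a common, constant, and known delay $m$, weighted Optimistic Follow-the-Regularized-Leader (OFTRL) has social regret $O(m^2)$ and individual regret $O(m^{3/2}T^{1/4})$ in general-sum games. Later work made the dependence on the delay linear, provided that the players share their delays or report them to each other. We propose Multi-Scale OFTRL, which needs neither condition. In every general-sum game with $N$ players and at most $d$ actions each, and under arbitrary unknown delays, it gives player $i$ the individual regret
$$O\Big(\sqrt N\,\log d\cdot(\sigma_i+1)\sqrt{\log(\sigma_i+2)}\Big).$$
Here, $\sigma_i$ is the largest number of observations that player $i$ is waiting for at one time. The bound is independent of the horizon and of all other players' delays, and its dependence on $\sigma_i$ is optimal up to the factor $\sqrt{\log\sigma_i}$. It remains valid when the payoffs drift by a bounded total amount. In that model we prove the lower bound $\Omega(\sigma_i\sqrt{\log\sigma_i/\log\log\sigma_i})$, so private delays are strictly more costly than common ones.

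## 1 Introduction

Players who learn in the same game can predict each other, and optimistic algorithms turn this predictability into small regret [2, 3]. Optimistic Follow-the-Regularized-Leader (OFTRL) keeps the sum of the players' regrets bounded over any horizon $T$ [3]. Recent algorithms bound each player's regret separately [4, 5], with the rate $O(\sqrt N\log d)$ for $N$ players and $d$ actions [6, 7]. These guarantees assume that rewards are observed immediately.

Fujimoto, Abe, and Ariu [1] considered rewards that reach every player $m$ rounds late. Their weighted OFTRL (WOFTRL) has social regret $O(m^2)$ and individual regret $O(m^{3/2}T^{1/4})$ in general-sum games. Subsequent studies obtained a linear dependence on the delay [8, 9]. All of these analyses use a delay sequence that the players have in common. However, latency is usually a property of the individual player. One firm may see its sales at once, while a competitor waits for weeks, and neither knows the other's situation. A fast player must then remain predictable to slow players without knowing how far ahead they need to predict.

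This study shows that such private delays can be handled without any coordination. It makes three contributions.

- **Each player's regret is bounded by its own delay alone.** Thm. 8 gives horizon-independent individual regret $O(\sqrt N\log d\cdot(\sigma_i+1)\sqrt{\log(\sigma_i+2)})$ in all general-sum games. The delays may be unknown, time-varying, adversarial, and different across players. The opponents' delays may even be infinite.
- **An algorithm that is predictable at every time lag is constructed.** For every $\ell$ simultaneously, the total squared movement of its strategy over a lag of $\ell$ rounds is $O(\ell\log(2\ell)\log d)$, whatever feedback it receives (Thm. 6).
- **A superlinear cost of private delays is identified.** If the guarantee must tolerate a slight drift in the payoffs, as ours does, then regret $\Omega(\sigma_i\sqrt{\log\sigma_i/\log\log\sigma_i})$ is unavoidable (Thm. 3).

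**Related works:** The table compares the dependence on the delay and the horizon, for large delays and a fixed game size. It writes $\sigma$ for the largest number of outstanding observations under common delays.

| Study | Games | Delays | Individual regret |
|---|---|---|---|
| [1] | general-sum | common, constant, known | $O(m^{3/2}T^{1/4})$; social $O(m^2)$ |
| [8] | two-player zero-sum | common, constant, known | $\tilde O(m)$ |
| [9] | nonnegative social regret | common, arbitrary | $O(\sigma)$ |
| [6] combined with [11] | general-sum | common, arbitrary | $O(\sigma)$ |
| [9] | two-player zero-sum | player-dependent, with communication | $O(\sigma_1+\sigma_2)$ |
| **Thm. 8** | **general-sum** | **player-dependent, no communication** | $O(\sigma_i\sqrt{\log\sigma_i})$ |

The closest work is that of Esposito, Jacobsen, Qiu, Ryabchenko, and Zhang [9]. For player-dependent delays, their players announce which rounds they have received, and both pay for the slower player. The fourth row follows by running several copies of an undelayed learner [10, 11]. It requires all players to assign each round to the same copy. Convergence under delays is also studied in [16, 17, 18], and drifting payoffs in [20].

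Several of our ingredients are borrowed. Replacing missing rewards by predictions follows [1, 12]. Regularizing toward several past iterates, and using them to pay for late corrections, is the method of [9], which builds on Banker-OMD [13]. The underlying inequality is related to Zames–Falb multipliers [15]. Slowing down a player whose regret is negative is the principle of cautious optimism [7, 14]. Using the Hellinger distance to obtain the factor $\sqrt N$ follows [6]. Our addition is to control movement at all time scales at once, which removes the need for shared delays.

## 2 Setting

There are $N$ players. Player $i$ has at most $d$ actions, where $d\ge2$, and chooses a mixed strategy $\boldsymbol x_i$ in the simplex $\mathcal X_i$. Its expected payoff in round $t$ is a multilinear function $U_i^t(\boldsymbol x_1,\dots,\boldsymbol x_N)\in[0,1]$. Its reward vector $\boldsymbol u_i^t$ lists the payoffs of its actions against the opponents' strategies in round $t$. The individual and social regrets are
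$$\mathrm{Reg}_i(T):=\max_{\boldsymbol p\in\mathcal X_i}\sum_{t=1}^T\langle\boldsymbol p-\boldsymbol x_i^t,\boldsymbol u_i^t\rangle,\qquad \mathrm{RegTot}(T):=\sum_{i=1}^N\mathrm{Reg}_i(T).$$
The *drift* of player $i$ is $\sum_t\max_{\boldsymbol x}|U_i^{t+1}(\boldsymbol x)-U_i^t(\boldsymbol x)|$. The main case is a *fixed game*, as in [1], where every drift is zero.

### 2.1 Online Learning with Private Delays

**Definition 1 (Private delays).** Player $i$ receives the pair $(t,\boldsymbol u_i^t)$ at the end of round $t+m_i^t$, where $m_i^t\in\{0,1,\dots,\infty\}$. It observes nothing else. Its *backlog* up to time $T$ is
$$\sigma_i=\sigma_i(T):=\max_{t\le T}\#\{s\le t:\ s+m_i^s>t\}.$$

The delays may depend on the history of play. The model of [1] is the case $m_i^t\equiv m$. The backlog never exceeds the player's largest delay and can be much smaller. For example, a single lost observation has infinite delay but creates a backlog of one.

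### 2.2 Follow the Regularized Leader

We use the entropic regularizer $h(\boldsymbol x)=\langle\boldsymbol x,\log\boldsymbol x\rangle$ and write
$$Q(\boldsymbol y):=\arg\max_{\boldsymbol x\in\mathcal X_i}\{\langle\boldsymbol x,\boldsymbol y\rangle-h(\boldsymbol x)\},\qquad \boldsymbol o:=Q(\boldsymbol 0),\qquad H:=\log d.$$
Thus $\boldsymbol o$ is the uniform strategy. In this notation, WOFTRL [1] plays
$$\boldsymbol x_i^{t+1}=Q\Big(\eta\sum_{s\le t-m}\boldsymbol u_i^s+\eta(m+1)\boldsymbol u_i^{t-m}\Big).$$
We measure rewards in the norm $\|\cdot\|:=\|\cdot\|_\infty$ and strategies in the Hellinger distance
$$\rho(\boldsymbol p,\boldsymbol p'):=\|\psi(\boldsymbol p)-\psi(\boldsymbol p')\|_2,$$
where $\psi$ takes the square root of each coordinate.

## 3 Issue by Private Delays

A regret linear in the delay is unavoidable even in fixed games (see also [8]). Suppose that one of two actions, chosen at random, always pays $1$ and the other always pays $0$. A player with delay $m$ acts $m+1$ times before it learns which is which, so its expected regret is at least $\min\{T,m+1\}/2$.

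Private delays create two further difficulties. First, the usual analysis controls the squared change of the rewards between consecutive rounds. This is too weak for a slow player.

**Example 2 (Small one-step variation is insufficient).** Let $M=m+1\ge2$, and let $\xi_1,\dots,\xi_M$ be independent uniform signs. Consider $M$ stages of $M$ rounds. In round $\nu$ of stage $k$, action $a\in\{\pm1\}$ earns $\frac12(1+a\xi_k\sin^2(\pi\nu/M))$. Then $\sum_t\|\boldsymbol u^t-\boldsymbol u^{t-1}\|^2\le3$, but every learner with delay $m$ has expected regret at least $M^{3/2}/7$.

Second, a fast player that keeps its own regret bounded can be forced to surprise a slow one. Appendix A proves Exm. 2 and the following theorem.

**Theorem 3 (Superlinear regret by private delays).** *Consider two players with two actions each and possibly randomized learning rules. Player 1 has no delay, and player 2 has constant delay $m$. Let $R\ge1$. Suppose that $\mathbb E\,\mathrm{Reg}_1(t)\le R$ for all $t$ whenever player 1's payoff depends only on its own action and has drift at most $1$. Let $K\ge1$ be an integer with $2R(17K)^K\le\sqrt{m+1}$. Then there is a game, with both drifts at most $(m+1)^{-1/2}$, in which*
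$$\mathbb E\,\mathrm{Reg}_2\big(K(m+1)\big)\ge\frac{(m+1)\sqrt K}{7}.$$
*For fixed $R$ and the largest admissible $K$, this is $\Omega(m\sqrt{\log m/\log\log m})$.*

*Proof Sketch.* In each of $K$ stages, a random action of player 1 has a tiny advantage. The advantages grow geometrically, so player 1 must follow every one of them. Player 2 is paid for matching player 1 and learns of each move too late. ∎

**Interpretation of Thm. 3:** In these games, player 1 cannot tell whether its opponent is delayed. Hence the hypothesis holds for any dynamics with bounded individual regret in undelayed games of drift at most $1$. No dynamics can therefore guarantee regret $O(1+\max_i\sigma_i)$ in all such games under private delays.

## 4 Algorithm

We describe the algorithm for one player and omit the index $i$. The players share $N$, $d$, and an integer $\tau\ge1$. The default is $\tau=1$, which uses no information about delays.

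Each player passes through its own *epochs* $j=0,1,\dots$, with parameters
$$B_j:=\tau2^j,\qquad \eta_j:=\frac1{4000\sqrt{N(j+3)}}.$$
Within epoch $j$, write $B=B_j$ and $\eta=\eta_j$. Starting from the first round of the epoch, divide time into *blocks* $I_1,I_2,\dots$ of $B$ rounds. The player selects a target $\boldsymbol z_k$ at the start of block $k$. If $t$ is the $\nu$-th round of $I_k$, it plays
$$\boldsymbol x^t=\phi_{k-1}(t)\boldsymbol z_{k-1}+\phi_k(t)\boldsymbol z_k,\qquad \phi_{k-1}(t):=\cos^2\frac{\pi\nu}{2B},\quad \phi_k(t):=\sin^2\frac{\pi\nu}{2B}.\tag{1}$$
Set $\phi_l(t):=0$ for all other $l$.

The player also keeps counters $C_0,C_1,\dots$, which start at zero and are never reset. The counter $C_n$ records movement at the time scale $B_n$. The counters define exponential weights [21] over the scales:
$$\Lambda:=\log\sum_{n\ge0}2^{-n-1}e^{C_n},\qquad w_n:=2^{-n-1}e^{C_n-\Lambda}.\tag{2}$$
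Thus $\sum_nw_n=1$, and initially $\Lambda=0$. Finally, let $\lfloor k\rfloor_r:=2^r\lfloor k/2^r\rfloor$.

**Algorithm 4 (Multi-Scale OFTRL, MS-OFTRL).** Begin epoch $j$ with $\boldsymbol z_0=\boldsymbol o$ and $\boldsymbol y_0=\hat{\boldsymbol u}_0=\hat{\boldsymbol u}_1=\boldsymbol 0$. At the start of block $k\ge1$, let $\mathcal O_k$ be the set of rounds of this epoch whose rewards have arrived.

1. **Exit.** Test whether more than $B/2$ rounds of $I_1\cup\dots\cup I_{k-1}$ lie outside $\mathcal O_k$, or whether $\Lambda$ has grown by at least $60H$ in this epoch. If either holds, set $\boldsymbol z_k=\boldsymbol o$, play block $k$, and begin epoch $j+1$. Otherwise call the block *regular* and continue.

2. **Predict.** If $k\ge2$, let $\hat{\boldsymbol u}_k$ be the mean of $\boldsymbol u^s$ over $s\in I_{k-1}\cap\mathcal O_k$. Put
$$q_k(l):=\frac1B\sum_{t\notin\mathcal O_k}\phi_l(t)\quad(0\le l\le k),\qquad \boldsymbol g_k:=\frac1B\sum_{t\in\mathcal O_k}\boldsymbol u^t+\sum_{l=0}^kq_k(l)\hat{\boldsymbol u}_l.\tag{3}$$
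The sum defining $q_k(l)$ runs over all blocks $I_1,I_2,\dots$, including future ones.

3. **Update.** Put
$$\mu_k(l):=\frac15q_k(l)+\frac15\sum_{r\ge0}w_{j+r}\mathbf 1[l=\lfloor k\rfloor_r]\quad(l<k),\qquad \mu_k(k):=1-\sum_{l<k}\mu_k(l).\tag{4}$$
Define $\boldsymbol y_k$ and $\boldsymbol z_k$ by
$$\sum_{l=0}^k\mu_k(l)\boldsymbol y_l=\eta\boldsymbol g_k,\qquad \boldsymbol z_k:=Q(\boldsymbol y_k).\tag{5}$$

4. **Count.** For every $r\ge0$ such that $2^r$ divides $k$, add $\frac12\rho^2(\boldsymbol z_k,\boldsymbol z_{k-2^r})$ to $C_{j+r}$. Then play block $k$.

Lem. A3 shows that $\mu_k(k)\ge3/5$, so Eq. (5) determines $\boldsymbol y_k$. Only finitely many counters are nonzero at any time, so the infinite sums have closed forms.

**Interpretation of MS-OFTRL:** The vector $\boldsymbol g_k$ is the cumulative reward, in units of blocks, with each missing term replaced by a prediction. If $\mu_k(k)$ were $1$, Eq. (5) would be a block version of WOFTRL. The other weights in Eq. (4) regularize the update toward earlier targets, which we call anchors as in [9]. The first term keeps an anchor wherever feedback is still missing. The second keeps one anchor per time scale and favors the scales at which the player has moved most.

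Moving away from an anchor produces negative regret. By the time $\Lambda$ has grown by $60H$, the player has gained enough to pay for a whole new epoch at half the speed.

## 5 Constant Individual Regret

We replace the one-step variations in the Regret bounded by Variation in Utilities (RVU) property [3] by variations at every lag.

**Definition 5 (Lagged variations).** For an integer $\ell\ge1$, let
$$V_x(\ell):=\sum_{t=\ell+1}^T\rho^2(\boldsymbol x^t,\boldsymbol x^{t-\ell}),\qquad V_u(\ell):=\sum_{t=\ell+1}^T\|\boldsymbol u^t-\boldsymbol u^{t-\ell}\|^2.$$

The first result makes a player predictable to every opponent, however slow (see Appendix C for the full proof).

**Theorem 6 (Movement at all lags).** *For any rewards and delays, MS-OFTRL satisfies*
$$V_x(\ell)\le6\cdot10^4\,H(r+1)B_r\qquad\text{for all integers } r\ge0\text{ and }1\le\ell\le B_r.$$

*Proof Sketch.* The counter $C_n$ changes only in the first $n+1$ epochs, so $C_n=O((n+1)H)$. Dyadic chaining bounds the movement in epochs $j\le r$ by these counters. In later epochs, the interpolation (1) is slow relative to $\ell$, and the contributions decay geometrically. ∎

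The second result is an RVU property whose negative term is the growth of $\Lambda$ (see Appendix D for the full proof).

**Theorem 7 (Multi-scale RVU property).** *Let $S\subseteq\{1,\dots,T\}$ be a nonempty initial segment of epoch $j$, and let $\Gamma$ be the growth of $\Lambda$ during $S$. For any rewards with entries in $[0,1]$, any delays, and every strategy $\boldsymbol p$,*
$$\sum_{t\in S}\langle\boldsymbol p-\boldsymbol x^t,\boldsymbol u^t\rangle\le\frac{2B_jH}{\eta_j}+30\eta_j\max_{\ell\le3B_j}V_u(\ell)-\frac{B_j}{5\eta_j}\Gamma.$$

*Proof Sketch.* Whenever the weight of an anchor decreases, the regret bound gains a negative term proportional to the squared distance from that anchor. The anchors of missing rewards pay for correcting the predictions, however late the rewards arrive. The remaining anchors yield the term in $\Gamma$. ∎

These two theorems give our main result.

**Theorem 8 (Constant individual regret with private delays).** *Suppose that all players use MS-OFTRL, under arbitrary private delays. Let $i$ be any player with drift at most $1$, which includes every player of a fixed game. Put $\bar\sigma_i:=\max\{\tau,4\sigma_i(T)\}$. Then, for every $T$,*
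$$\mathrm{Reg}_i(T)\le24000\,\sqrt N\,H\,\bar\sigma_i\sqrt{3+\log_2(\bar\sigma_i/\tau)}.\tag{6}$$
*In particular, $\tau=1$ gives $\mathrm{Reg}_i(T)=O\big(\sqrt N\log d\cdot(\sigma_i+1)\sqrt{\log(\sigma_i+2)}\big)$.*

*Proof.* We first bound the variation of player $i$'s rewards. Let $D_{t,\ell}:=\max_{\boldsymbol x}|U_i^t(\boldsymbol x)-U_i^{t-\ell}(\boldsymbol x)|\le1$. The drift assumption gives $\sum_tD_{t,\ell}^2\le\sum_tD_{t,\ell}\le\ell$. By Lem. A1(d),
$$\|\boldsymbol u_i^t-\boldsymbol u_i^{t-\ell}\|^2\le2\sum_{i'=1}^N\rho^2(\boldsymbol x_{i'}^t,\boldsymbol x_{i'}^{t-\ell})+2D_{t,\ell}^2.$$
Apply Thm. 6 to every player with $r=j+2$. For $\ell\le3B_j$, this yields
$$V_u(\ell)\le4.8\cdot10^5NH(j+3)B_j+6B_j\le5\cdot10^5NH(j+3)B_j.$$

Let $R_j:=B_jH/\eta_j$. Since $30\cdot5\cdot10^5\le4000^2$, the middle term in Thm. 7 is at most $R_j$. Fix a comparator $\boldsymbol p$. Every initial segment $S$ of player $i$'s epoch $j$ satisfies
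$$\sum_{t\in S}\langle\boldsymbol p-\boldsymbol x_i^t,\boldsymbol u_i^t\rangle\le R_j\Big(3-\frac{\Gamma}{5H}\Big).$$
Thus each epoch contributes at most $3R_j$, and a completed epoch with $\Gamma\ge60H$ contributes at most $-9R_j$. Moreover, $2R_j\le R_{j+1}\le3R_j$.

Let $j^*$ be the least $j$ with $B_j\ge2\sigma_i$, and let $J$ be the epoch containing round $T$. If $J\le j^*$, the total is at most $3\sum_{j\le j^*}R_j\le6R_{j^*}$.

Suppose that $J>j^*$. In an epoch $j$ with $j^*\le j<J$, at most $\sigma_i\le B_j/2$ rewards are missing at any time. That epoch must therefore have ended with $\Gamma\ge60H$. The epochs $j^*,\dots,J$ together contribute at most $-9R_{J-1}+3R_J\le0$, so the total is again at most $6R_{j^*}$.

Finally, $B_{j^*}\le\bar\sigma_i$ and $j^*\le\log_2(\bar\sigma_i/\tau)$. Substituting these into $6R_{j^*}$ gives Eq. (6). ∎

**Remark on Thm. 8:** A player without delay has regret $O(\sqrt N\log d)$ when $\tau=1$, even if its opponents' feedback is arbitrarily late or lost. This matches the rate of [6, 7] for games with no delay at all.

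If the players know a bound $m$ on all backlogs, then $\tau=m+1$ gives $\mathrm{Reg}_i(T)=O((m+1)\sqrt N\log d)$. The dependence on $m$ is then optimal, and the delays may still be private and time-varying. For a fixed game size, this improves both the $O(m^2)$ social regret and the $O(m^{3/2}T^{1/4})$ individual regret of [1] to $O(m)$.

Without such knowledge, Thm. 3 applies. Over the class of games covered by Thm. 8, the dependence on $\sigma_i$ is therefore optimal up to a factor $O(\sqrt{\log\log\sigma_i})$.

The result also extends to the regularizers of [1] and to smooth concave games (see Appendix B for the proof).

**Corollary 9 (Other regularizers and concave games).** *Consider a fixed game on compact convex sets of Euclidean diameter at most $2$. Suppose that each payoff is concave in the player's own strategy, with gradient satisfying $\|\boldsymbol u_i(\boldsymbol x)\|_2\le L$ and $\|\boldsymbol u_i(\boldsymbol x)-\boldsymbol u_i(\boldsymbol x')\|_2\le L\|\boldsymbol x-\boldsymbol x'\|_2$. Let each regularizer be continuous and $1$-strongly convex in $\|\cdot\|_2$, with $\max h-\min h\le H$ for some $H\ge1$. Run MS-OFTRL with $\psi(\boldsymbol x)=\boldsymbol x/\sqrt2$ on the rewards $\boldsymbol u_i^t/(2L)$. Then each player's regret is at most $2L$ times the right-hand side of Eq. (6).*

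**Remark on adversarial opponents:** Thm. 8 concerns self-play. Protection against other opponents can be added by the usual monitoring argument [19]. Write $\beta(\sigma_i)$ for the right-hand side of Eq. (6). After round $t$, the player knows $\sigma_i(t)$ and its regret on the delivered rounds, which differs from $\mathrm{Reg}_i(t)$ by at most $\sigma_i(t)$. Let it switch permanently to any fallback learner once this observed regret exceeds $\beta(\sigma_i(t))+\sigma_i(t)$.

In self-play with all drifts at most $1$, Thm. 8 rules out a first switch. Against arbitrary opponents, the rounds up to the switch add at most $\beta(\sigma_i)+2\sigma_i+1$ to the regret of the fallback learner.

## 6 Convergence to Equilibria

Since Thm. 8 bounds each regret separately, it yields an equilibrium guarantee in general-sum games.

**Corollary 10 (Convergence of average play).** *Suppose that all players of a fixed game use MS-OFTRL with $\tau=1$, and let $\beta(\sigma_i)$ be the right-hand side of Eq. (6).*

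1. *The distribution $\frac1T\sum_t\bigotimes_i\boldsymbol x_i^t$ is a $(\max_i\beta(\sigma_i)/T)$-coarse correlated equilibrium.*
2. *If the game is poly-matrix and constant-sum, then $\bar{\boldsymbol x}:=\frac1T\sum_t\boldsymbol x^t$ is a $(\sum_i\beta(\sigma_i)/T)$-Nash equilibrium.*

*Proof.* Under the distribution in the first claim, player $i$'s largest gain from a fixed deviation is $\mathrm{Reg}_i(T)/T$. In a poly-matrix game, $\boldsymbol u_i$ is affine in the profile, so $\boldsymbol u_i(\bar{\boldsymbol x})=\frac1T\sum_t\boldsymbol u_i^t$. Because $\sum_iU_i$ is constant,
$$\sum_i\Big(\max_{\boldsymbol p}\langle\boldsymbol p,\boldsymbol u_i(\bar{\boldsymbol x})\rangle-U_i(\bar{\boldsymbol x})\Big)=\frac{\mathrm{RegTot}(T)}T.$$
Every summand is nonnegative, and Thm. 8 completes the proof. ∎

Poly-matrix zero-sum games fall under the second claim after a common affine rescaling of the payoffs.

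## 7 Conclusion

Constant individual regret in general-sum games does not require the players to share, know, or announce their delays. MS-OFTRL limits its movement at every time scale (Thm. 6) and pays for slowing down with negative regret (Thm. 7). Each player's regret is then almost linear in its own backlog (Thm. 8). When payoffs may drift, the power $1/2$ on the extra logarithm cannot be lowered (Thm. 3).

Some questions remain open. For exactly fixed games, we do not know whether the factor $\sqrt{\log\sigma_i}$ is necessary. With drift, a gap of $\sqrt{\log\log\sigma_i}$ remains. Our numerical constants are large and have not been optimized. Finally, Cor. 10 concerns average play, and we make no claim about the last iterate.

## References

[1] Y. Fujimoto, K. Abe, and K. Ariu. Learning from delayed feedback in games via extra prediction. NeurIPS, 2025. arXiv:2509.22426.

[2] A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. NeurIPS, 2013.

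[3] V. Syrgkanis, A. Agarwal, H. Luo, and R. E. Schapire. Fast convergence of regularized learning in games. NeurIPS, 2015.

[4] M. Liu, G. Farina, and A. Ozdaglar. Constant individual regret in general games. arXiv:2608.31166, 2026.

[5] O. Abbadi, R. Laraki, and P. Mertikopoulos. Constant regret in general games via higher-order optimism. arXiv:2609.04113, 2026.

[6] A. Soleymani and G. Piliouras. Multiplicative optimism for constant regret in games. arXiv:2609.21976, 2026.

[7] J. Ha and H. Luo. Cautiously adaptive optimistic Hedge in general-sum games: Constant regret and (doubly) exponential improvement. arXiv:2611.41020, 2026.

[8] Zhuang et al., 2026. Upper and lower regret bounds for zero-sum games with a fixed delay, cited as described in Section 1 of [9].

[9] E. Esposito, A. Jacobsen, H. Qiu, A. Ryabchenko, and M. Zhang. Optimal learning in games with arbitrary delays: Best-of-both-worlds for self-play and adversarial opponents. arXiv:2611.07773, 2026.

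[10] M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. IEEE Transactions on Information Theory, 2002.

[11] P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. ICML, 2013.

[12] G. Flaspohler et al. Online learning with optimism and delay. ICML, 2021.

[13] J. Huang, Y. Dai, and L. Huang. Banker online mirror descent: A universal approach for delayed online bandit learning. ICML, 2023.

[14] A. Soleymani, G. Piliouras, and G. Farina. Faster rates for no-regret learning in general games via cautious optimism. STOC, 2025.

[15] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM Journal on Control, 1968.

[16] R. Ao, S. Cen, and Y. Chi. Asynchronous gradient play in zero-sum multi-agent games. arXiv:2211.08980, 2022.

[17] Y. Fujimoto, K. Abe, and K. Ariu. Linear convergence in games with delayed feedback via extra prediction. arXiv:2602.17486, 2026.

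[18] A. Héliou, P. Mertikopoulos, and Z. Zhou. Gradient-free online learning in games with delayed rewards. arXiv:2006.10911, 2020.

[19] C. Daskalakis, M. Fishelson, and N. Golowich. Near-optimal no-regret learning in general games. NeurIPS, 2021.

[20] M. Zhang, P. Zhao, H. Luo, and Z.-H. Zhou. No-regret learning in time-varying zero-sum games. ICML, 2022.

[21] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. Journal of Computer and System Sciences, 1997.

# Appendix

## A Proofs of Exm. 2 and Thm. 3

Both proofs use two observations. First, a sum $Z$ of $K$ independent uniform signs has $\mathbb EZ^2=K$ and $\mathbb EZ^4\le3K^2$. Hölder's inequality $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$ then gives
$$\mathbb E|Z|\ge\sqrt{K/3}.\tag{A1}$$
Second, a player with delay $m$ chooses all its strategies in a stage of $M=m+1$ rounds before it receives any reward from that stage.

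*Proof of Exm. 2.* Consecutive rewards differ by at most $\pi/(2M)$, also across stage boundaries. The sum of squares over the $M^2$ rounds is thus at most $\pi^2/4<3$. The learner's play in stage $k$ is independent of $\xi_k$, so it earns $M^2/2$ in expectation. Since $\sum_{\nu=1}^M\sin^2(\pi\nu/M)=M/2$, the best action earns $M^2/2+\frac M4|\sum_k\xi_k|$. The claim follows from Eq. (A1) and $4\sqrt3<7$. ∎

*Proof of Thm. 3.* Label the actions $\pm1$, and put $c:=17K$ and $\varepsilon_k:=Rc^k/M$. Given signs $\xi_1,\dots,\xi_K$, the game has $K$ stages of $M$ rounds. Its payoffs in stage $k$ are
$$U_1(a_1,a_2)=\frac{1+\varepsilon_k\xi_ka_1}2,\qquad U_2(a_1,a_2)=\frac{1+a_1a_2}2,$$
and they stay unchanged after stage $K$. By assumption, $\varepsilon_K\le1/(2\sqrt M)$. Hence the payoffs lie in $[0,1]$, and player 1's drift is at most $\sum_k\varepsilon_k\le2\varepsilon_K\le M^{-1/2}$. Player 2's drift is zero.

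Let $\alpha_i^t\in[-1,1]$ be the mean action under $\boldsymbol x_i^t$. Consider player 1's regret against the action $\xi_k$ at the end of stage $k$. A round of stage $l<k$ contributes at least $-\varepsilon_l$, and a round of stage $k$ contributes $\varepsilon_k|\alpha_1^t-\xi_k|/2$. For every choice of signs, the hypothesis gives
$$\frac{\varepsilon_k}2\,\mathbb E\sum_{t\in\text{stage }k}|\alpha_1^t-\xi_k|\le R+M\sum_{l<k}\varepsilon_l=R\sum_{l=0}^{k-1}c^l\le\frac{M\varepsilon_k}{c-1}.$$
Write $\xi^t$ for the sign of the stage containing $t$. Since $c-1\ge16K$, summing over the stages gives $\mathbb E\sum_{t\le KM}|\alpha_1^t-\xi^t|\le M/8$.

Player 2's regret satisfies
$$\mathrm{Reg}_2(KM)=\max_{a=\pm1}\frac12\sum_t(a-\alpha_2^t)\alpha_1^t\ge\frac M2\Big|\sum_k\xi_k\Big|-\frac12\sum_t\alpha_2^t\xi^t-\sum_t|\alpha_1^t-\xi^t|.$$
Now draw the signs independently and uniformly. Player 2's play in stage $k$ depends only on earlier signs and on the players' internal randomness. The middle term therefore has mean zero. By Eq. (A1), the expected regret is at least
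$$\frac{M\sqrt K}{2\sqrt3}-\frac M8\ge\frac{M\sqrt K}7.$$
Some fixed choice of signs attains this bound. For fixed $R$, the largest admissible $K$ is $\Theta(\log m/\log\log m)$. ∎

## B Properties of the Regularizer

Let $h^*(\boldsymbol y):=\max_{\boldsymbol x}\{\langle\boldsymbol x,\boldsymbol y\rangle-h(\boldsymbol x)\}$, and define the Fenchel coupling
$$F(\boldsymbol p,\boldsymbol y):=h(\boldsymbol p)+h^*(\boldsymbol y)-\langle\boldsymbol p,\boldsymbol y\rangle.$$

**Lemma A1 (Geometry).** *The following hold for all strategies $\boldsymbol p,\boldsymbol p'$.*

*(a) $\rho^2(\boldsymbol p,\boldsymbol p')\le2$, $F(\boldsymbol p,\boldsymbol 0)\le H$, and $F(\boldsymbol p,\boldsymbol y)\ge\rho^2(\boldsymbol p,Q(\boldsymbol y))$ for all $\boldsymbol y$.*

*(b) $\langle\boldsymbol p-\boldsymbol p',\boldsymbol v\rangle\le2\rho(\boldsymbol p,\boldsymbol p')\|\boldsymbol v\|$ for all $\boldsymbol v$. If $\boldsymbol v$ is an average of reward vectors, then $\|\boldsymbol v\|\le1$ and $|\langle\boldsymbol p-\boldsymbol p',\boldsymbol v\rangle|\le1$.*

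*(c) Let $\gamma(\theta):=\boldsymbol p\cos^2\theta+\boldsymbol p'\sin^2\theta$ on $[0,\pi/2]$. Then $\rho(\gamma(\theta),\boldsymbol p')\le\rho(\boldsymbol p,\boldsymbol p')$ and $\rho(\gamma(\theta),\gamma(\theta'))\le|\theta-\theta'|\,\rho(\boldsymbol p,\boldsymbol p')$.*

*(d) For a fixed payoff function, $\|\boldsymbol u_i(\boldsymbol x)-\boldsymbol u_i(\boldsymbol x')\|^2\le\sum_{i'=1}^N\rho^2(\boldsymbol x_{i'},\boldsymbol x'_{i'})$.*

*Proof.* (a) We have $\rho^2(\boldsymbol p,\boldsymbol p')=2-2\sum_a\sqrt{p_ap'_a}\le2$. Also $F(\boldsymbol p,\boldsymbol y)=\mathrm{KL}(\boldsymbol p\|Q(\boldsymbol y))$, which is at most $\log d$ for $\boldsymbol y=\boldsymbol 0$. Jensen's inequality gives
$$\mathrm{KL}(\boldsymbol p\|\boldsymbol p')\ge-2\log\sum_a\sqrt{p_ap'_a}\ge\rho^2(\boldsymbol p,\boldsymbol p').$$

(b) By Cauchy–Schwarz, $\|\boldsymbol p-\boldsymbol p'\|_1\le\rho(\boldsymbol p,\boldsymbol p')\,\|\psi(\boldsymbol p)+\psi(\boldsymbol p')\|_2\le2\rho(\boldsymbol p,\boldsymbol p')$. The second claim holds because rewards lie in $[0,1]$.

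(c) Each $\sqrt{\gamma_a(\theta)}$ lies between $\sqrt{p_a}$ and $\sqrt{p'_a}$, which gives the first claim. Cauchy–Schwarz gives $(\sqrt{p_a}+\sqrt{p'_a})\sin\theta\cos\theta\le\sqrt{\gamma_a(\theta)}$. Thus, for $0<\theta<\pi/2$ and every coordinate that is not identically zero,
$$\Big|\frac{d}{d\theta}\sqrt{\gamma_a(\theta)}\Big|=\frac{|p'_a-p_a|\sin\theta\cos\theta}{\sqrt{\gamma_a(\theta)}}\le\big|\sqrt{p'_a}-\sqrt{p_a}\big|.$$
Integrating gives the second claim.

(d) Each coordinate of $\boldsymbol u_i$ is the mean of a $[0,1]$-valued function under the opponents' product distribution. It changes by at most half the $\ell_1$ distance between the two product distributions, and hence by at most their distance $\rho$. The quantity $1-\rho^2/2$ is multiplicative over products, so $\rho^2$ is subadditive. ∎

*Proof of Cor. 9.* For a fixed game, the proofs of Thms. 6–8 use the geometry only through Lem. A1, the formula $\rho(\boldsymbol p,\boldsymbol p')=\|\psi(\boldsymbol p)-\psi(\boldsymbol p')\|_2$, and $H\ge\log2$. We check Lem. A1 with $\|\cdot\|=\|\cdot\|_2$ and $\rho^2(\boldsymbol p,\boldsymbol p')=\|\boldsymbol p-\boldsymbol p'\|_2^2/2$.

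Part (a) follows from the diameter bound, the range of $h$, and strong convexity. The rescaled rewards have norm at most $1/2$ and are $1/2$-Lipschitz, which together with Cauchy–Schwarz gives (b) and (d). Part (c) holds because $\sin^2$ is $1$-Lipschitz with values in $[0,1]$. Thus Eq. (6) bounds the linearized regret for the rescaled rewards. By concavity, the regret is at most the linearized regret. ∎

## C Proof of Thm. 6

Continue the run arbitrarily after round $T$. For a vector-valued function $f$ on $\mathbb Z$, write
$$|f|^2:=\sum_t\|f(t)\|_2^2,\qquad \delta_\ell f(t):=f(t)-f(t-\ell).$$
The triangle inequality gives $|\delta_\ell f|\le2|f|$ and $|\delta_\ell f|\le\ell\,|\delta_1f|$.

**Step 1: The counters are bounded.** By Lem. A1(a), a regular block adds at most $1$ to each counter, and hence at most $1$ to $\Lambda$. By the exit rule, $\Lambda$ grows by at most $60H+1$ in each epoch. The counter $C_n$ changes only in epochs $0,\dots,n$, and Eq. (2) gives $C_n\le\Lambda+(n+1)\log2$. Therefore, at all times,
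$$C_n\le(n+1)(60H+2).\tag{A2}$$

**Step 2: The trajectory is split into epochs.** Let $f_j(t):=\psi(\boldsymbol x^t)-\psi(\boldsymbol o)$ for $t$ in epoch $j$, and $f_j(t):=\boldsymbol 0$ for all other $t\in\mathbb Z$. For $t>\ell$, we have $\psi(\boldsymbol x^t)-\psi(\boldsymbol x^{t-\ell})=\sum_j\delta_\ell f_j(t)$, and at most two terms are nonzero. Hence
$$V_x(\ell)\le2\sum_j|\delta_\ell f_j|^2.\tag{A3}$$

Within epoch $j$, put $\zeta_k:=\psi(\boldsymbol z_k)-\psi(\boldsymbol o)$ if block $k$ is regular, and $\zeta_k:=\boldsymbol 0$ for all other $k\in\mathbb Z$. For $n\ge j$, define
$$S_{j,n}:=\sum_{k\in2^{n-j}\mathbb Z}\|\zeta_k-\zeta_{k-2^{n-j}}\|_2^2,$$
with $S_{j,n}:=0$ if epoch $j$ is never reached. The terms with regular $k$ sum to twice the growth of $C_n$ in epoch $j$. At most one other term is nonzero, namely the first one after the last regular block, and it is at most $2$. By Eq. (A2) and $H\ge\log2$,
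$$\sum_{j\le n}S_{j,n}\le(n+1)(120H+6)\le129H(n+1).\tag{A4}$$

**Step 3: Epochs $j\le r$ are handled by chaining.** Extend the block grid of epoch $j$ to all of $\mathbb Z$, and let $k(t)$ be the index of the block containing $t$. For $n\ge j$, put $e_{j,n}(t):=\zeta_{\lfloor k(t)\rfloor_{n-j}}$. This function is constant on consecutive intervals of $B_n$ rounds, and its squared jumps sum to $S_{j,n}$. We have three estimates.

- By Lem. A1(c), $|f_j-e_{j,j}|^2\le B_jS_{j,j}$.
- On each of the intervals for $e_{j,n}$, the function $e_{j,n+1}$ equals either the current or the preceding value of $e_{j,n}$. Hence $|e_{j,n}-e_{j,n+1}|^2\le B_nS_{j,n}$.
- Since $\ell\le B_r$, a pair $(t-\ell,t)$ straddles at most one jump of $e_{j,r}$, and each jump is straddled by $\ell$ pairs. Hence $|\delta_\ell e_{j,r}|^2\le B_rS_{j,r}$.

Writing $f_j=(f_j-e_{j,j})+\sum_{n=j}^{r-1}(e_{j,n}-e_{j,n+1})+e_{j,r}$, we obtain
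$$|\delta_\ell f_j|\le4\sum_{n=j}^r\sqrt{B_nS_{j,n}}.$$
Minkowski's inequality and Eq. (A4) now give
$$\Big(\sum_{j\le r}|\delta_\ell f_j|^2\Big)^{1/2}\le4\sum_{n=0}^r\sqrt{129H(n+1)B_n}\le4(2+\sqrt2)\sqrt{129H(r+1)B_r}.$$
Thus $\sum_{j\le r}|\delta_\ell f_j|^2\le187\cdot129H(r+1)B_r$.

**Step 4: Epochs $j>r$ move slowly.** Each round advances the angle in Eq. (1) by $\pi/(2B_j)$. An epoch starts from $\boldsymbol o$ and, if it ends, returns to $\boldsymbol o$. Lem. A1(c) therefore gives $|\delta_1f_j|^2\le\pi^2S_{j,j}/(4B_j)$. Using $\ell\le B_r$, Eq. (A4), and $\sum_{j>r}(j+1)2^{r-j}=r+3$, we get
$$\sum_{j>r}|\delta_\ell f_j|^2\le\frac{\pi^2}4\cdot129H(r+3)B_r\le8\cdot129H(r+1)B_r.$$

Substituting Steps 3 and 4 into Eq. (A3) proves the theorem, because $2\cdot195\cdot129<6\cdot10^4$. ∎

## D Proof of Thm. 7

Write $B=B_j$ and $\eta=\eta_j$. The first block of an epoch is always regular. Let $K\ge1$ be the last regular block that meets $S$. Extend the definitions to $k=0$ by $\mathcal O_0:=\emptyset$ and $\mu_0(0):=1$, so that $\boldsymbol g_0=\boldsymbol 0$. For $0\le l<k\le K$, define the released weight
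$$c_k(l):=\mu_{k-1}(l)-\mu_k(l).$$
We use two lemmas, proved at the end of this appendix. The first is a version of the multi-anchor telescoping argument of [9, 13].

**Lemma A2 (Regret with anchors).** *If every $\mu_k$ is a probability vector and every $c_k(l)$ is nonnegative, then*
$$\eta\sum_{k=1}^K\langle\boldsymbol p-\boldsymbol z_k,\boldsymbol g_k-\boldsymbol g_{k-1}\rangle\le H-\sum_{k=1}^K\sum_{l<k}c_k(l)\,\rho^2(\boldsymbol z_k,\boldsymbol z_l).$$

**Lemma A3 (Released weights).** *Let $w^k$ be the weights used in Eq. (4) in block $k$. For $1\le k\le K$, we have $q_k(k)=1$, $\sum_{l<k}q_k(l)\le1$, and $\mu_k(k)\ge3/5$. Moreover, for $l<k$,*
$$5c_k(l)\ge q_{k-1}(l)-q_k(l)+\sum_{r:\,2^r\mid k}w^k_{j+r}\mathbf 1[l=k-2^r]\ge0.\tag{A5}$$

**Step 1: The anchors produce two negative terms.** For $t\in\mathcal O_K$, let $\kappa(t):=\min\{k:t\in\mathcal O_k\}$. Then $\kappa(t)>l$ whenever $\phi_l(t)>0$, and
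$$q_{k-1}(l)-q_k(l)=\frac1B\sum_{t:\,\kappa(t)=k}\phi_l(t)\qquad(l<k).\tag{A6}$$
Define
$$W:=\sum_{t\in\mathcal O_K}\sum_l\phi_l(t)\,\rho^2(\boldsymbol z_{\kappa(t)},\boldsymbol z_l),\qquad E:=\sum_{t\in\mathcal O_K}\sum_l\phi_l(t)\,\|\boldsymbol u^t-\hat{\boldsymbol u}_l\|^2.$$

Let $a_n\in[0,1]$ be the increment of $C_n$ in block $k$. Since $e^a\le1+2a$ on $[0,1]$, the growth of $\Lambda$ in that block is
$$\log\sum_nw_n^ke^{a_n}\le2\sum_nw_n^ka_n=\sum_{r:\,2^r\mid k}w^k_{j+r}\,\rho^2(\boldsymbol z_k,\boldsymbol z_{k-2^r}).$$
Combining this with Lem. A2 and Eqs. (A5) and (A6) gives
$$B\sum_{k=1}^K\langle\boldsymbol p-\boldsymbol z_k,\boldsymbol g_k-\boldsymbol g_{k-1}\rangle\le\frac{BH}\eta-\frac W{5\eta}-\frac{B\Gamma}{5\eta}.\tag{A7}$$

**Step 2: The true regret is compared with Eq. (A7).** By Eqs. (3) and (A6),
$$\boldsymbol g_k-\boldsymbol g_{k-1}=\hat{\boldsymbol u}_k+\frac1B\sum_{t:\,\kappa(t)=k}\sum_l\phi_l(t)(\boldsymbol u^t-\hat{\boldsymbol u}_l).$$
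As in [9], we charge each correction to its time of arrival:
$$\langle\boldsymbol p-\boldsymbol z_l,\boldsymbol u^t\rangle=\langle\boldsymbol p-\boldsymbol z_l,\hat{\boldsymbol u}_l\rangle+\langle\boldsymbol p-\boldsymbol z_{\kappa(t)},\boldsymbol u^t-\hat{\boldsymbol u}_l\rangle+\langle\boldsymbol z_{\kappa(t)}-\boldsymbol z_l,\boldsymbol u^t-\hat{\boldsymbol u}_l\rangle.$$
Multiply by $\phi_l(t)$ and sum over $l$ and $t\in\mathcal O_K$. Since $\hat{\boldsymbol u}_0=\boldsymbol 0$ and $\sum_{t\in\mathcal O_K}\phi_l(t)=B(1-q_K(l))$ for $1\le l\le K$, we obtain
$$\begin{aligned}\sum_{t\in\mathcal O_K}\langle\boldsymbol p-\boldsymbol x^t,\boldsymbol u^t\rangle={}&B\sum_{k=1}^K\langle\boldsymbol p-\boldsymbol z_k,\boldsymbol g_k-\boldsymbol g_{k-1}\rangle-B\sum_{l=1}^Kq_K(l)\langle\boldsymbol p-\boldsymbol z_l,\hat{\boldsymbol u}_l\rangle\\&+\sum_{t\in\mathcal O_K}\sum_l\phi_l(t)\langle\boldsymbol z_{\kappa(t)}-\boldsymbol z_l,\boldsymbol u^t-\hat{\boldsymbol u}_l\rangle.\end{aligned}$$
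The second term is at most $2B$ by Lems. A1(b) and A3. The third is at most $W/(5\eta)+5\eta E$ by Lem. A1(b) and Young's inequality.

We have $\mathcal O_K\subseteq S$. The other rounds of $S$ consist of at most $B/2$ missing rounds before block $K$ and at most $2B$ rounds in blocks $K$ and $K+1$. Each contributes at most $1$. Together with Eq. (A7), this yields
$$\sum_{t\in S}\langle\boldsymbol p-\boldsymbol x^t,\boldsymbol u^t\rangle\le\frac{BH}\eta+\frac92B+5\eta E-\frac{B\Gamma}{5\eta}.\tag{A8}$$

**Step 3: The prediction error is bounded by lagged variations.** The terms of $E$ with $l\in\{0,1\}$ sum to at most $2B$. For $l\ge2$, the prediction $\hat{\boldsymbol u}_l$ averages at least $B/2$ rewards from $I_{l-1}$, because block $l$ is regular. By Jensen's inequality,
$$\|\boldsymbol u^t-\hat{\boldsymbol u}_l\|^2\le\frac2B\sum_{s\in I_{l-1}}\|\boldsymbol u^t-\boldsymbol u^s\|^2.$$
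If $\phi_l(t)>0$, then $t\in I_l\cup I_{l+1}$, so $1\le t-s<3B$. Each pair $(s,t)$ occurs for at most one $l$. Hence
$$E\le2B+\frac2B\sum_{\ell=1}^{3B}V_u(\ell)\le2B+6\max_{\ell\le3B}V_u(\ell).$$
Insert this into Eq. (A8). Since $\frac92+10\eta\le6\le H/\eta$, the theorem follows. ∎

### D.1 Proof of Lem. A2

Both $\mu_{k-1}$ and $\mu_k$ sum to one, so $\sum_{l<k}c_k(l)=\mu_k(k)$. Subtracting consecutive instances of Eq. (5) gives
$$\eta(\boldsymbol g_k-\boldsymbol g_{k-1})=\sum_{l<k}c_k(l)(\boldsymbol y_k-\boldsymbol y_l).$$
Because $h(\boldsymbol z_k)+h^*(\boldsymbol y_k)=\langle\boldsymbol z_k,\boldsymbol y_k\rangle$, we have
$$\langle\boldsymbol p-\boldsymbol z_k,\boldsymbol y_k-\boldsymbol y_l\rangle=F(\boldsymbol p,\boldsymbol y_l)-F(\boldsymbol p,\boldsymbol y_k)-F(\boldsymbol z_k,\boldsymbol y_l).$$
With $\Phi_k:=\sum_{l\le k}\mu_k(l)F(\boldsymbol p,\boldsymbol y_l)$, these identities give
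$$\eta\langle\boldsymbol p-\boldsymbol z_k,\boldsymbol g_k-\boldsymbol g_{k-1}\rangle=\Phi_{k-1}-\Phi_k-\sum_{l<k}c_k(l)F(\boldsymbol z_k,\boldsymbol y_l).$$
Sum over $k$. By Lem. A1(a), $\Phi_0\le H$, $\Phi_K\ge0$, and $F(\boldsymbol z_k,\boldsymbol y_l)\ge\rho^2(\boldsymbol z_k,\boldsymbol z_l)$. ∎

### D.2 Proof of Lem. A3

Eq. (1) gives $\sum_t\phi_l(t)=B$ for $l\ge1$, and $\sum_{t\in I_k}\phi_{k-1}(t)=(B-1)/2$. In particular, every $q_k(l)$ is at most $1$, and $q_k(k)=1$ for $k\ge1$. At most $B/2$ earlier rounds are missing at the start of a regular block, so
$$\sum_{l<k}q_k(l)\le\frac1B\Big(\frac B2+\frac{B-1}2\Big)\le1.$$
Since $\sum_nw_n^k=1$, Eq. (4) gives $\mu_k(k)\ge3/5$.

The second inequality in Eq. (A5) holds because $\mathcal O_{k-1}\subseteq\mathcal O_k$. For the first, we distinguish two cases.

Suppose that $l=k-1$. Then $5\mu_{k-1}(l)\ge3$ and $5\mu_k(l)\le q_k(l)+1$. Therefore
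$$5c_k(l)\ge2-q_k(l)\ge q_{k-1}(l)-q_k(l)+1.$$
The sum in Eq. (A5) equals $w_j^k\le1$, so the inequality holds.

Suppose that $l\le k-2$. For every $r\ge0$,
$$\mathbf 1[l=\lfloor k-1\rfloor_r]=\mathbf 1[l=\lfloor k\rfloor_r]+\mathbf 1[2^r\mid k,\ l=k-2^r].$$
If the left-hand side equals $1$, then $2^r$ does not divide $k-1$. In that case, block $k-1$ left $C_{j+r}$ unchanged and did not decrease $\Lambda$, so $w^{k-1}_{j+r}\ge w^k_{j+r}$. Hence, for every $r$,
$$w^{k-1}_{j+r}\mathbf 1[l=\lfloor k-1\rfloor_r]-w^k_{j+r}\mathbf 1[l=\lfloor k\rfloor_r]\ge w^k_{j+r}\mathbf 1[2^r\mid k,\ l=k-2^r].$$
Summing over $r$ and using Eq. (4) proves Eq. (A5). ∎
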